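# A short convergence proof for two-step inertial algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47H10, 90C25

**Keywords:** Split feasibility problem; Two-step inertia; Multiple output sets; Quasi-Fejér sequence

**Abstract.** Okeke, Okorie, Nwakpa and Mewomo obtained a weak convergence theorem for a relaxed two-step inertial CQ algorithm, applied to a consistent split feasibility problem with multiple output sets. We give a short, self-contained proof of their theorem under a weaker condition on the parameters. A linear change of variables removes the inertial terms, and the triangle inequality in $\ell^2$ controls the resulting error, so no energy function has to be constructed. We also observe that the printed hypotheses of their strong convergence theorem cannot be met. The same method proves strong convergence of their second algorithm under a satisfiable condition linking the inertial parameters to the step sizes. An example shows that some such link is necessary.

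## 1. Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_N$, bounded linear operators $\mathcal T_i:H\to H_i$, and nonempty closed convex sets $C\subset H$ and $Q_i\subset H_i$. The split feasibility problem with multiple output sets, studied by Reich et al. [1], asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N\mathcal T_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ goes back to Censor and Elfving [2], and the standard method for it is Byrne's CQ algorithm [3]. For (1.1), Reich et al. [4] gave a version that uses only the most violated constraints and requires no operator norms.

Inertial extrapolation originates with Polyak [5] and with Alvarez and Attouch [6]. One inertial term was added to the method of [4] in [7]. Okeke, Okorie, Nwakpa and Mewomo [8] then used the two-step extrapolation

$$y_n=x_n+\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\tag{1.2}$$

together with a relaxation parameter $\rho$. Their main result [8, Theorem 3.7] states that the resulting method, Algorithm 3.3 below, converges weakly to a point of $\Gamma$. It assumes that $\Gamma\ne\emptyset$, that the step-size factors stay in a compact subinterval of $(0,2)$, and that

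$$\begin{gathered}
0<\rho<1,\qquad 0\le\vartheta<\min\Big\{\frac12,\frac{1-\rho}{1+\rho}\Big\},\\
\max\Big\{\frac{\vartheta(1+\rho)}{1-\rho}-1,\ \vartheta\rho-\frac{(1-\rho)(1-\vartheta)^2}{1+\vartheta}\Big\}<\beta\le0,\\
\rho\vartheta(2\vartheta-1)+2\rho\beta^2-(1-\vartheta)^2-(1+\beta)^2-\beta(2\vartheta-\rho)+1+\rho\le0 .
\end{gathered}\tag{1.3}$$

The closest arguments known to us are those of Iyiola and Shehu [9] for the proximal point algorithm and of Iyiola, Jolaoso and Shehu [10] for three-operator splitting. The proofs in [8–10] share one plan. For a solution $p$, a three-point identity and three cross-term estimates lead to the energy

$$\|x_n-p\|^2-\vartheta\|x_{n-1}-p\|^2-\beta\|x_{n-2}-p\|^2+\text{const}\cdot\|x_n-x_{n-1}\|^2 .$$

One shows that it is nonnegative, adds a further term to make it decrease, and checks the signs of two more coefficients. Opial's argument is then reworked for a combination of three distances. For one inertial term, Maulén, Fierro and Peypouquet [11] give a compact proof of this type. It still needs separate arguments for the sign of the energy and for the existence of $\lim\|x_n-p\|$.

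We replace all of these steps by an estimate for

$$z_n=\frac{x_n-\vartheta x_{n-1}-\beta x_{n-2}}{1-\vartheta-\beta}.$$

This sequence moves without inertia, since $z_{n+1}-z_n$ is a fixed multiple of the residual $x_{n+1}-y_n$. Moreover, the residuals and the initial data control $z_n-y_n$ in $\ell^2$. Expanding one square therefore gives a single inequality, (3.9). It shows both that the residuals vanish and that the distance to each solution converges, so Opial's lemma applies in its usual form.

Several ingredients have earlier sources. For $\beta=0$, the sequence $z_n$ is the one used by Ghadimi, Feyzmahdavian and Johansson [12] for the heavy-ball method. Its numerator appears in [8–10], but only in the final identification of the weak limit. Treating the linear and nonlinear parts of an algorithm separately, through summed quadratic inequalities, is an idea from control theory; see [13,14]. Lemma 3.6 adapts the usual forward–backward estimate, whose constant also appears in [10,11]. The choice of a last index in Section 4 follows an idea of Maingé [15]. Our contribution is the estimate in Lemma 3.5 and the short proofs that it yields.

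Section 2 collects the standard facts we need. Section 3 contains the complete proof of the main theorem. Section 4, which that proof does not use, treats the anchored algorithm of [8]. Two examples are given in Section 5.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex subset $K$ of a real Hilbert space satisfies

$$\langle P_Kx-x,\;P_Kx-p\rangle\le0\qquad\text{for all }x\text{ and all }p\in K.\tag{2.1}$$

**Lemma 2.1** (Opial [16]). *Let $S\subset H$ be nonempty and let $\{u_n\}\subset H$. Suppose that $\|u_n-p\|$ has a finite limit for each $p\in S$, and that every weak sequential cluster point of $\{u_n\}$ lies in $S$. Then $\{u_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2.** *If $u_n\rightharpoonup u$, $\operatorname{dist}(u_n,C)\to0$ and $\operatorname{dist}(\mathcal T_iu_n,Q_i)\to0$ for every $i$, then $u\in\Gamma$.*

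**Proof.** We have $P_Cu_n\rightharpoonup u$ and $P_{Q_i}\mathcal T_iu_n\rightharpoonup\mathcal T_iu$, and closed convex sets are weakly closed. □

## 3. Weak convergence result

The first assumption is the setting of [8]. The second takes the place of (1.3).

**Assumption 3.1.** The set $\Gamma$ in (1.1) is nonempty, and $\{\chi_n\}\subset[a,b]$ with $0<a\le b<2$.

**Assumption 3.2.**

(a) $\beta\le0\le\vartheta$ and $s:=\vartheta-\beta<1$.

(b) $\rho>0$ and $\rho\kappa<2-\dfrac b2$, where

$$q:=1-\vartheta-\beta=1-s+2|\beta|>0,\qquad \kappa:=\frac1{1-s}\Big(1+\frac{2|\vartheta^2-\beta^2|}{q}\Big).$$

**Algorithm 3.3** ([8, Algorithm 3.3]).

**Step 0.** Take any $x_{-1},x_0,x_1\in H$ and put $n=1$.

**Step 1.** Define $y_n$ by (1.2) and let $d_n=\max_i\operatorname{dist}(\mathcal T_iy_n,Q_i)$. Choose weights $\lambda_{i,n}\ge0$ with sum $1$, supported on the indices that attain this maximum. Put

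$$g_n=\sum_i\lambda_{i,n}\mathcal T_i^*(I-P_{Q_i})\mathcal T_iy_n,\qquad 
\gamma_n=\begin{cases}\chi_nd_n^2/\|g_n\|^2,&g_n\ne0,\\0,&g_n=0.\end{cases}$$

**Step 2.** Put

$$w_n=P_C(y_n-\gamma_ng_n),\qquad x_{n+1}=(1-\rho)y_n+\rho w_n .$$

Increase $n$ by one and return to Step 1.

**Remark 3.4.** *Condition (1.3) implies Assumption 3.2 for every $b<2$.* Indeed, its first two lines give $\vartheta\ge0$ and $\vartheta-1<\beta\le0$, which is (a). Its last line rearranges to

$$\rho\,(1-s+2\vartheta^2+2\beta^2)\le(1-s)^2+4\vartheta\beta.\tag{3.1}$$

The left side is at least $\rho\kappa(1-s)^2$, because $q\ge1-s$. The right side is at most $(1-s)^2$. Hence $\rho\kappa\le1<2-b/2$.

From now on we write

$$v_n=x_n-x_{n-1},\qquad e_n=x_{n+1}-y_n,\qquad z_n=\frac{x_n-\vartheta x_{n-1}-\beta x_{n-2}}q,\qquad \omega_n=\|v_{n-1}\|^2+\|v_n\|^2 .$$

The definitions give $y_n-x_n=\vartheta v_n+\beta v_{n-1}$ and $q(z_n-x_n)=\beta v_n+(y_n-x_n)$. They also give

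$$q(z_{n+1}-z_n)=e_n,\qquad q(z_n-y_n)=\beta v_n+(\vartheta+\beta)(y_n-x_n).\tag{3.2}$$

The first lemma concerns the extrapolation alone.

**Lemma 3.5.** *Suppose that Assumption 3.2(a) holds. Let $\{x_n\}_{n\ge-1}$ be any sequence in $H$, and define $y_n$ by (1.2). For $1\le k\le m$ and $p\in H$,*

$$(1-s)^2\sum_{n=k-1}^{m+1}\|v_n\|^2\le\omega_k+\sum_{n=k}^m\|e_n\|^2,\tag{3.3}$$

$$q\|z_{m+1}-p\|^2\le q\|z_k-p\|^2+\kappa\omega_k+\sum_{n=k}^m\big(2\langle y_n-p,e_n\rangle+\kappa\|e_n\|^2\big).\tag{3.4}$$

**Proof.** Define $V,E\ge0$ by $V^2=\sum_{n=k-1}^{m+1}\|v_n\|^2$ and $E^2=\omega_k+\sum_{n=k}^m\|e_n\|^2$. Give finite strings of vectors the $\ell^2$ norm. The string $(y_n-x_n)_{n=k}^m$ has norm at most $\vartheta V+|\beta|V=sV$. Since

$$(v_{k-1},\dots,v_{m+1})=(v_{k-1},v_k,e_k,\dots,e_m)+(0,0,y_k-x_k,\dots,y_m-x_m),$$

we get $V\le E+sV$, which is (3.3).

By the first identity in (3.2),

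$$q\|z_{n+1}-p\|^2-q\|z_n-p\|^2=2\langle y_n-p,e_n\rangle+2\langle z_n-y_n,e_n\rangle+\frac1q\|e_n\|^2.\tag{3.5}$$

By the second, the string $(z_n-y_n)_{n=k}^m$ has norm at most $(|\beta|+s|\vartheta+\beta|)V/q$. Note that $s|\vartheta+\beta|=|\vartheta^2-\beta^2|$. Now sum (3.5) over $k\le n\le m$. By the Cauchy–Schwarz inequality and $V\le E/(1-s)$, the last two terms contribute at most

$$\frac1q\Big(\frac{2|\beta|+2|\vartheta^2-\beta^2|}{1-s}+1\Big)E^2=\kappa E^2 .$$

This proves (3.4). □

The second lemma concerns the CQ step alone.

**Lemma 3.6.** *Suppose that Assumption 3.1 holds, and let $c<2-b/2$. Let $d_n,g_n,\gamma_n$ be obtained from points $y_n\in H$ as in Step 1. There is $\varepsilon>0$ such that, for all $n\ge1$, $p\in\Gamma$ and $h\in H$,*

$$2\langle y_n-p,h\rangle+c\|h\|^2+\varepsilon\big(\|h\|^2+d_n^2\big)\le2\langle h+\gamma_ng_n,\;y_n+h-p\rangle.\tag{3.6}$$

**Proof.** Since $\mathcal T_ip\in Q_i$, inequality (2.1) gives

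$$\langle g_n,y_n-p\rangle=\sum_i\lambda_{i,n}\big\langle(I-P_{Q_i})\mathcal T_iy_n,\;\mathcal T_iy_n-\mathcal T_ip\big\rangle\ge d_n^2.\tag{3.7}$$

In particular, $g_n=0$ forces $d_n=0$. Also $\|g_n\|\le Ld_n$, where $L=1+\max_i\|\mathcal T_i\|$. Thus, whether or not $g_n$ vanishes,

$$\gamma_n^2\|g_n\|^2\le b\,\gamma_nd_n^2,\qquad \gamma_nd_n^2\ge aL^{-2}d_n^2.\tag{3.8}$$

Fix $t\in(b/2,\,2-c)$. We have $2\gamma_n\langle g_n,h\rangle\ge-t\|h\|^2-\gamma_n^2\|g_n\|^2/t$. By (3.7) and (3.8), the right side of (3.6) therefore exceeds $2\langle y_n-p,h\rangle$ by

$$2\|h\|^2+2\gamma_n\langle g_n,h\rangle+2\gamma_n\langle g_n,y_n-p\rangle\ \ge\ (2-t)\|h\|^2+\Big(2-\frac bt\Big)\gamma_nd_n^2 .$$

Take $\varepsilon=\min\{2-t-c,\ (2-b/t)aL^{-2}\}$. □

Combining the two lemmas gives the main theorem.

**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ generated by Algorithm 3.3 converges weakly to a point of $\Gamma$. In particular, this holds under Assumption 3.1 and (1.3), which is [8, Theorem 3.7].*

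**Proof.** Let $p\in\Gamma$. Apply Lemma 3.6 with $c=\rho\kappa$ and $h=w_n-y_n=e_n/\rho$. The right side of (3.6) is then nonpositive by (2.1). Multiplying by $\rho$, we obtain

$$2\langle y_n-p,e_n\rangle+\kappa\|e_n\|^2\le-\rho\varepsilon\big(\|w_n-y_n\|^2+d_n^2\big).$$

Hence (3.4) gives, for $1\le k\le m$,

$$q\|z_{m+1}-p\|^2+\rho\varepsilon\sum_{n=k}^m\big(\|w_n-y_n\|^2+d_n^2\big)\le q\|z_k-p\|^2+\kappa\omega_k.\tag{3.9}$$

Taking $k=1$ shows that $\sum(\|w_n-y_n\|^2+d_n^2)<\infty$. Since $w_n\in C$, Lemma 2.2 places every weak sequential cluster point of $\{y_n\}$ in $\Gamma$. Also $\sum\|e_n\|^2<\infty$, so $v_n\to0$ by (3.3). Consequently $\omega_n\to0$, $y_n-x_n\to0$ and, by (3.2), $z_n-y_n\to0$.

In (3.9), drop the sum, take the upper limit in $m$, and then take the lower limit in $k$. This shows that $\|z_n-p\|$ has a finite limit, and hence so does $\|y_n-p\|$. By Lemma 2.1, $\{y_n\}$ converges weakly to a point of $\Gamma$, and $\{x_n\}$ has the same weak limit. The last assertion follows from Remark 3.4. □

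## 4. Strong convergence result

The second algorithm of [8] is anchored at $x_0$. We study it under the following conditions.

**Assumption 4.1.**

(a) Assumption 3.2 holds with $\rho=1$. That is, $\beta\le0\le\vartheta$, $s<1$ and $\kappa<2-b/2$.

(b) $\{\sigma_n\}\subset(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

**Remark 4.2.** These conditions differ from [8, Assumption 4.1], which requires

$$\frac{3\vartheta-1-6\tau}{3}<\beta\le0,\qquad\text{with }\vartheta>0,\quad\tau=-1/\eta,\quad\eta\in(0,1).$$

The fraction exceeds $5/3$, so no such $\beta$ exists, and [8, Theorem 4.6] is vacuous as printed.

Assumption 4.1 above can be satisfied. For instance, $\vartheta=-\beta=1/10$ and $b=1$ give $\kappa=5/4<3/2$. When $\beta=0$, the inequality $\kappa<2$ is equivalent to $\vartheta<1/3$. Hence every $\vartheta\in[0,1/3)$ is allowed if $|\beta|$ and $b$ are small enough.

**Algorithm 4.3** ([8, Algorithm 4.3]). Proceed as in Algorithm 3.3, replacing the update in Step 2 by

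$$x_{n+1}=P_C\big[\sigma_nx_0+(1-\sigma_n)(y_n-\gamma_ng_n)\big].$$

Under Assumption 3.1, the set $\Gamma$ is nonempty, closed and convex. Put $p=P_\Gamma x_0$, $\alpha_n=\sigma_n/(1-\sigma_n)$, $D_n=\omega_{n+1}+\|e_n\|^2+d_n^2$, and

$$\varphi_n=\langle x_{n+1}-x_0,x_{n+1}-p\rangle=\|x_{n+1}-p\|^2-\langle x_0-p,x_{n+1}-p\rangle.\tag{4.1}$$

**Lemma 4.4.** *Suppose that Assumptions 3.1 and 4.1 hold, and let $\{x_n\}$ be generated by Algorithm 4.3. There are constants $M\ge\delta>0$ such that, with $t_n=\delta D_n+2\alpha_n\varphi_n$,*

$$q\|z_{m+1}-p\|^2+\delta\omega_{m+1}+\sum_{n=k}^mt_n\ \le\ U_k:=q\|z_k-p\|^2+M\omega_k\qquad(1\le k\le m+1).\tag{4.2}$$

**Proof.** The case $k=m+1$ only needs $M\ge\delta$, so let $k\le m$. By (2.1),

$$\big\langle\sigma_n(x_{n+1}-x_0)+(1-\sigma_n)(e_n+\gamma_ng_n),\;x_{n+1}-p\big\rangle\le0,$$

that is, $\langle e_n+\gamma_ng_n,x_{n+1}-p\rangle\le-\alpha_n\varphi_n$. Apply Lemma 3.6 with $c=\kappa$ and $h=e_n$, and insert the result in (3.4). This gives

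$$q\|z_{m+1}-p\|^2+\sum_{n=k}^m\big(\varepsilon\|e_n\|^2+\varepsilon d_n^2+2\alpha_n\varphi_n\big)\le q\|z_k-p\|^2+\kappa\omega_k .$$

Let $\delta=\varepsilon(1-s)^2/4$. Since $\omega_{m+1}+\sum_{n=k}^m\omega_{n+1}\le3\sum_{n=k-1}^{m+1}\|v_n\|^2$, inequality (3.3) yields

$$\delta\omega_{m+1}+\delta\sum_{n=k}^m\big(\omega_{n+1}+\|e_n\|^2\big)\le\varepsilon\omega_k+\varepsilon\sum_{n=k}^m\|e_n\|^2 .$$

Add the last two inequalities, use $\delta\le\varepsilon$, and take $M=\kappa+\varepsilon$. □

**Theorem 4.5.** *Under Assumptions 3.1 and 4.1, every sequence $\{x_n\}$ generated by Algorithm 4.3 converges strongly to $P_\Gamma x_0$.*

**Proof.** By (4.2) with $k=1$, the partial sums of $\sum t_n$ are bounded above. Since $\sum\alpha_n=\infty$, it follows that $\liminf t_n/\alpha_n\le0$. Choose indices realizing this lower limit, and add to them every $n$ with $t_n<0$. The resulting infinite set $J$ satisfies

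$$\limsup_{n\in J}\big(\delta D_n/\alpha_n+2\varphi_n\big)\le0,\qquad t_n\ge0\ \text{ for }n\notin J.\tag{4.3}$$

In this paragraph, all bounds and limits are taken along $J$. By (4.3), $\limsup\varphi_n\le0$. So (4.1) shows that $x_{n+1}$ is bounded, and therefore $\varphi_n$ is bounded. Then (4.3) gives $D_n=O(\alpha_n)\to0$. Since $x_{n+1}\in C$, $x_{n+1}-y_n\to0$ and $d_n\to0$, Lemma 2.2 places every weak sequential cluster point of $\{x_{n+1}\}_{n\in J}$ in $\Gamma$. Applying (2.1) to $P_\Gamma$, we get $\limsup\langle x_0-p,x_{n+1}-p\rangle\le0$. Hence $x_{n+1}\to p$ by (4.1). Finally, $\omega_{n+1}\to0$, and $z_{n+1}-x_{n+1}$ is a fixed linear combination of $v_{n+1}$ and $v_n$. Thus $U_{n+1}\to0$ along $J$.

For large $m$, let $j(m)$ be the greatest element of $J$ not exceeding $m$. Then $j(m)\to\infty$, and $t_n\ge0$ for $j(m)<n\le m$. Taking $k=j(m)+1$ in (4.2), we obtain

$$q\|z_{m+1}-p\|^2+\delta\omega_{m+1}\le U_{j(m)+1}\to0 .$$

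So $z_n\to p$ and $z_n-x_n\to0$ along the whole sequence, and therefore $x_n\to p$. □

## 5. Examples

The first example compares Assumption 3.2 with (1.3).

**Example 5.1.** The parameters $(\rho,\vartheta,\beta)=(1/4,0,-1/2)$ satisfy (1.3), with equality in its last line. For them, the constant $c_2$ in the proof of [8, Lemma 3.5] is zero, although that proof needs $c_2>0$. Theorem 3.7 covers such boundary cases with no extra argument.

The parameters $(\rho,\vartheta,\beta)=(0.2,0.3,-0.2)$ of [8, Table 1] violate (1.3), since the two sides of (3.1) are $0.152$ and $0.01$. They give $\rho\kappa=4/9$, so Theorem 3.7 applies to them whenever Assumption 3.1 holds. The choice $\chi_n=1/(n+3)$ in the same table is not bounded away from zero, and is covered neither here nor in [8].

The second example shows that, when $\vartheta>0$, Algorithm 4.3 needs a restriction on the step sizes beyond $b<2$.

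**Example 5.2.** Fix any $\vartheta>0$, any $\beta\le0$, and any $\{\sigma_n\}\subset(0,1)$ tending to $0$. Take $N=1$, $H=H_1=C=\mathbb R$, $\mathcal T_1=I$ and $Q_1=\{0\}$. Let $\chi_n\equiv\chi$ with $1+(1+\vartheta)^{-1}<\chi<2$, and start from $x_{-1}=x_0=0$, $x_1=1$.

Algorithm 4.3 becomes $x_{n+1}=(1-\sigma_n)(1-\chi)y_n$. In terms of $u_n=(-1)^{n-1}x_n$, this reads

$$u_{n+1}=(1-\sigma_n)(\chi-1)\big[(1+\vartheta)u_n+(\vartheta+|\beta|)u_{n-1}+|\beta|u_{n-2}\big].$$

By induction, $u_n>0$ for all $n\ge1$. Hence $\liminf u_{n+1}/u_n\ge(\chi-1)(1+\vartheta)>1$, and $|x_n|\to\infty$.

## 6. Conclusion

The weak convergence theorem of [8] follows from a change of variables, an $\ell^2$ estimate for the extrapolation, one estimate for the CQ step, and Opial's lemma. The proof covers the whole parameter range stated in [8], and more generally every choice with $\beta\le0\le\vartheta$, $\vartheta-\beta<1$ and $0<\rho\kappa<2-b/2$. The same condition with $\rho=1$, together with $\sigma_n\to0$ and $\sum\sigma_n=\infty$, gives strong convergence of the anchored algorithm. We do not claim that this parameter range is optimal.
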